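# Exact computation of the angular halfspace depth of many points

Claude

*Autonomous unpublished manuscript*

**Abstract**
Dyckerhoff and Nagy (2025) compute the angular halfspace depth ($ahD$) of $m$ points, with respect to $n$ observations in general position on $\mathbb S^{d-1}$, in time $\mathcal O(n^{d-1}\log n+mn^{d-2}\log n)$. For every fixed $d\ge3$ and arbitrary data, we reduce this to $\mathcal O(n^{d-1}\log(2+m/n)+m\tau_d(n))$ operations on real numbers. Here $\tau_d(n)=\log^2n$ for $d=3,4$, and $\tau_d(n)=n^{d-4}\log n$ for $d\ge5$. Thus, for $d\ge5$, the depths of $n^3$ points are obtained within the earlier bound for one point. Larger batches allow further savings: for integers $h\ge2$ with $2h+2\le d$ and $m\ge n^{2h^2+1}$, the time per point is $\mathcal O(n^{d-2h-2+\varepsilon})$. We also prove lower bounds in a restricted model, in which the inequalities defining a depth region are verified by means of stored simplicial cones. In that model, for all sufficiently large fixed $d$, polylogarithmic cost per point requires $n^{\Theta(d^2)}$ cones in the worst case, and with $n^{d^{1.004}}$ cones the cost per point can still be $n^{d-o(d)}$.

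**Keywords** Angular halfspace depth · Exact computation · Hyperplane arrangement · Range searching · Directional data

**Mathematics Subject Classification** 62H11 · 68U05 · 68Q25

## 1 Angular halfspace depth: One dataset, many points

A depth function orders the points of a sample space from central to outlying, with respect to (w.r.t.) a dataset $X=(x_1,\dots,x_n)$. In $\mathbb R^d$, the standard choice is the halfspace depth of Tukey (1975),

$$hD(z|X)=\min_{p\ne0}\#\{i:\ p'x_i\ge p'z\}.\tag{1}$$

Its counterpart for data on the unit sphere $\mathbb S^{d-1}$ is the angular halfspace depth of Small (1987),

$$ahD(z|X)=\min_{p\ne0,\ p'z\ge0}\nu(p),\qquad \nu(p)=\#\{i\le n:\ p'x_i\ge0\}.\tag{2}$$

For its theory we refer to Liu and Singh (1992) and Nagy and Laketa (2025).

Depth is seldom needed at one point only. To classify new observations, draw a depth map, or estimate the volume of a central region by simulation, one evaluates (2) at $m$ *query points* w.r.t. the same dataset. The number $m$ can be far greater than $n$.

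Exact algorithms for $ahD$ in every dimension were given by Dyckerhoff and Nagy (2025). Their main result, Theorem 5, expresses $ahD$ through the depths of lower-dimensional projections of the data. The best resulting algorithm, `C2(M)`, processes $m$ query points in time

$$\mathcal O(n^{d-1}\log n+m\,n^{d-2}\log n)\tag{3}$$

for data in general position. We know of no better bound stated for this problem, but computational geometry offers three further benchmarks.

- Constructing the dual hyperplane arrangement and traversing one zone per query takes time $\mathcal O(n^{d-1}+mn^{d-2})$ (Edelsbrunner et al. 1986, 1993).
- Applying halfspace range searching (Matoušek 1992) to all vertices of that arrangement, with preprocessing time about $n^{d-1}$, gives the query exponent $(d-1)(1-1/\lfloor(d-1)/2\rfloor)$. For $d\ge5$ this is at least $d-7/2$.
- All depth regions of $hD$ in $\mathbb R^2$ can be built in time $\mathcal O(n^2)$ (Miller et al. 2003), and each region in $\mathbb R^3$ in nearly quadratic time (Agarwal et al. 2008; Oh and Ahn 2019). This gives polylogarithmic queries for $ahD$ when $d\le4$ and the data lie in an open hemisphere.

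We proceed in three steps.

(i) In Section 2 we decompose $ahD$ into linear optimization problems over polytopes of dimension at most three. For arbitrary data, this improves (3) for every $m$. The query time is $\mathcal O(\log^2n)$ for $d=3,4$, and $\mathcal O(n^{d-4}\log n)$ for $d\ge5$ (Theorem 3).

(ii) In Section 3 we use polytopes of higher dimension. This lowers the query exponent further, in exchange for longer preprocessing (Theorem 5).

(iii) In Section 4 we ask how far such decompositions can go. In a model that contains them, we show that for large $d$ the query exponent remains $d-o(d)$, even with far more storage than $n^{d-1}$ (Theorem 8).

We do not lower the exponent $d-1$ for a single query point. All results are worst-case bounds for fixed $d$, and we report no numerical experiments.

**Notations**

We write $e_1,\dots,e_d$ for the canonical basis and $\#A$ for the cardinality of $A$. The polar of a cone $K$ is $\{z: p'z\le0\text{ for all }p\in K\}$. Since (2) depends only on directions, $z$ and the $x_i$ may be any non-zero vectors. Data points may be repeated, and they need not span $\mathbb R^d$. Time is measured in the real RAM model, where arithmetic operations and comparisons have unit cost. Unless stated otherwise, the constants in $\mathcal O(\cdot)$ depend on $d$, and on $\varepsilon$ where it appears.

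## 2 From *ahD* to convex hulls: The vertex approach

We first replace the directions $p$ in (2) by a finite weighted set that does not depend on $z$ (Section 2.1). This leads to our main algorithm (Section 2.2), which also applies to the Euclidean depth (Section 2.3).

### 2.1 Angular depth and weighted vertices

Put $\bar n=n+d$ and $x_{n+i}=e_i$ for $i=1,\dots,d$. These auxiliary vectors are not counted by $\nu$. For each $\sigma\in\{-1,1\}^d$, consider the $(d-1)$-dimensional affine space

$$A_\sigma=\{p:\sigma'p=1\}.$$

The *trace* of $x_i$ is $\{p\in A_\sigma:p'x_i=0\}$. It is either empty or a hyperplane of $A_\sigma$. The traces of $x_1,\dots,x_{\bar n}$ form an arrangement, and $\nu$ is constant on each of its open full-dimensional *cells*.

The *weight* $w(v)$ of a vertex $v$ is the smallest value of $\nu$ on a cell whose closure contains $v$. Let $V$ be the disjoint union of the vertex sets of the $2^d$ arrangements.

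**Lemma 1** *For every dataset $X$ and every $z\neq0$,*

$$ahD(z|X)=\min\{w(v):\ v\in V,\ v'z>0\}.$$

*Proof* If $v'z>0$, then a cell attaining $w(v)$ contains a point $p$ with $p'z>0$. Hence $ahD(z|X)\le w(v)$.

Conversely, let $p$ attain the minimum in (2). A small perturbation of $p$ preserves all strict inequalities $p'x_i<0$, so it does not increase $\nu(p)$. We may therefore assume that $p'z>0$ and that $p'x_i\ne0$ for all $i\le\bar n$. Let $\sigma$ be the sign vector of $p$, and rescale $p$ to lie in $A_\sigma$. The cell containing $p$ lies in the simplex $\{y\in A_\sigma:\sigma_iy_i\ge0\text{ for all }i\}$. Its closure is thus the convex hull of its vertices. One of these vertices satisfies $v'z>0$, and $w(v)\le\nu(p)$. □

Give each vertex $v$ of the arrangement in $A_\sigma$ one *address* $(\sigma,i_1,\dots,i_{d-1})$, chosen so that the traces of $x_{i_1},\dots,x_{i_{d-1}}$ intersect exactly in $v$. If several choices exist, any one will do.

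For $2\le r\le d$, an *$r$-block* is the set of vertices whose addresses share a given initial part $(\sigma,i_1,\dots,i_{d-r})$. We call the 2-blocks *rows*. Even for degenerate data, the following facts are immediate.

- There are $\mathcal O(n^{d-r})$ $r$-blocks, and each lies in an affine space of dimension $r-1$.
- An $r$-block consists of at most $\bar n^{r-2}$ rows.
- A row consists of at most $\bar n$ collinear vertices.

For a row $L$ and $k\in\{1,\dots,n\}$, let $L_k$ be the set of endpoints of the segment $\operatorname{conv}\{v\in L:w(v)<k\}$. It has at most two elements and may be empty. For a set $G$ of rows, put $G_k=\bigcup_{L\in G}L_k$.

**Theorem 2** *Let $\mathcal G$ be any partition of the rows into groups. For every $z\ne0$ and $k\in\{1,\dots,n\}$,*

$$ahD(z|X)<k\iff v'z>0\ \text{ for some }G\in\mathcal G\text{ and some }v\in G_k.\tag{4}$$

*Proof* By Lemma 1, the left-hand side holds if and only if some row contains a vertex $v$ with $w(v)<k$ and $v'z>0$. A linear function attains its maximum over a segment at an endpoint. □

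For Euclidean depth regions, it is known that only two vertices of each dual line matter at a given level; see Agarwal et al. (2008). We combine this with the division into blocks. The $n$ sets $G_1,\dots,G_n$ of a 4-block have only $\mathcal O(n^3)$ points in total, and each lies in a three-dimensional space, where linear functions can be maximized in logarithmic time.

### 2.2 Exact algorithm for $d\ge3$

Write

$$\tau_d(n)=\begin{cases}\log^2n,&d=3,4,\\ n^{d-4}\log n,&d\ge5.\end{cases}$$

The following theorem is our main result.

**Theorem 3** *Fix $d\ge3$, and let $X$ be any dataset of $n\ge2$ points in $\mathbb S^{d-1}$. The following bounds are attained by deterministic algorithms.*

*(i) After preprocessing in time $\mathcal O(n^{d-1}\log n)$ and space $\mathcal O(n^{d-1})$, the depth $ahD(z|X)$ of any point $z$ can be computed in time $\mathcal O(\tau_d(n))$.*

*(ii) The depths of any $m$ points can be computed in total time*

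$$\mathcal O\big(n^{d-1}\log(2+m/n)+m\,\tau_d(n)\big).\tag{5}$$

We use two classical results. Neither requires general position.

**(F1)** For fixed $e\ge2$, the face incidence graph of an arrangement of $N$ hyperplanes in $\mathbb R^e$ has size $\mathcal O(N^e)$ and can be built in time $\mathcal O(N^e)$. The construction provides a relative interior point of each face, and the hyperplane containing each $(e-1)$-dimensional face (Edelsbrunner et al. 1986, 1993; Edelsbrunner 1987, Chap. 7).

**(F2)** A set of $N$ points in dimension at most three can be preprocessed in time $\mathcal O(N\log(1+N))$ and space $\mathcal O(N)$ so that the maximum of any affine function over the set is found in time $\mathcal O(\log(1+N))$ (Preparata and Hong 1977; Dobkin and Kirkpatrick 1990).

Let $r=\min\{d,4\}$. The algorithm has an integer parameter $g$ with $1\le g\le\bar n^{r-2}$.

**Algorithm** Exact computation of $ahD(z|X)$ for many points $z$.

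**Step 1. Weights and addresses.** For each $\sigma$, merge coinciding traces and record how many data points are counted on either side of each. Build the arrangement by (F1).

Evaluate $\nu$ directly in one cell. Then traverse the cells, updating $\nu$ in constant time whenever a hyperplane is crossed. Process the remaining faces by decreasing dimension, and assign to each the minimum of the values of its incident faces of one dimension higher. At the vertices, this gives $w$.

In the same pass, store for each face of codimension $j$ a list of $j$ traces whose intersection is its affine hull. For $j=1$ this list is given. For $j\ge2$, the affine hull of the face is the intersection of the affine hulls of its incident faces of codimension $j-1$. A suitable list can therefore be selected greedily from their lists. At the vertices, this gives the addresses.

**Step 2. Rows.** Distribute the vertices among the rows by their addresses. In each row $L$, bucket the vertices by weight. Scan the buckets in increasing order while maintaining the two outermost vertices seen so far. This yields $L_1,\dots,L_n$.

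**Step 3. Convex hulls.** Divide each $r$-block into at most $\lceil\bar n^{r-2}/g\rceil$ groups of at most $g$ rows. For every group $G$ and every $k$, preprocess $G_k$ by (F2). We can now perform the *test* $(G,k)$, which succeeds if $v'z>0$ for some $v\in G_k$. By convention, tests with $k\le0$ fail.

**Step 4. Computing the depth.** For a query point $z$, set $a:=n$ and visit the groups in turn. In group $G$, perform the tests with $k=a+1-2^i$ for $i=0,1,\dots$, until one fails. If the first test fails, leave $a$ unchanged. Otherwise, find by bisection the largest $k$ whose test fails, and set $a:=k$. After the last group, return $a$.

**Correctness and complexity analysis**

*Proof of Theorem 3* The test $(G,k)$ succeeds exactly when some vertex $v$ in the rows of $G$ has $v'z>0$ and $w(v)<k$. Step 4 therefore maintains the minimum of $n$ and the weights of all vertices with $v'z>0$ in the groups visited. By Lemma 1, it returns $ahD(z|X)$.

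Step 1 takes time $\mathcal O(n^{d-1})$ by (F1). Step 2 takes time $\mathcal O(n)$ for each of $\mathcal O(n^{d-2})$ rows. Adding empty groups if necessary, we may suppose that the number of groups is $J=\Theta(n^{d-2}/g)$. Step 3 preprocesses $Jn$ sets of at most $2g$ points. Steps 1–3 thus need space $\mathcal O(n^{d-1})$ and time

$$\mathcal O(n^{d-1}\log(1+g)).\tag{6}$$

If $a$ decreases by $\Delta\ge0$ in a group, Step 4 performs $\mathcal O(\log(2+\Delta))$ tests there. The decrements sum to at most $n$. By concavity of the logarithm, there are $\mathcal O(J\log(2+n/J))$ tests altogether. One query therefore takes time

$$\mathcal O\big(n^{d-2}g^{-1}\log(2+gn^{3-d})\log(1+g)\big).\tag{7}$$

For $g=\bar n^{r-2}$, the bound (7) is $\mathcal O(\tau_d(n))$. This proves (i).

For (ii), take $g=\min\{\lceil m/n\rceil^2,\bar n^{r-2}\}$. Then (6) is bounded by the first term of (5). If $g=\bar n^{r-2}$, the queries cost $\mathcal O(m\tau_d(n))$. Otherwise $m\le n\sqrt g$, and by (7) they cost

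$$\mathcal O\big(n^{d-1}g^{-1/2}\log^2(1+g)\big)=\mathcal O(n^{d-1}).\qquad\square$$

**Implementation remark**

Suppose that every $d$ of the vectors $x_1,\dots,x_{\bar n}$ are linearly independent. Each vertex then lies on exactly $d-1$ traces, and all their sign patterns occur around it. Hence $w(v)=\#\{i\le n:v'x_i>0\}$. If addresses are listed in increasing order, each row and its weights can be generated by sorting the intersection points on one line.

In this case the arrangement is not needed. We can process one $r$-block at a time, keeping the current value of $a$ for every query point. This takes time $\mathcal O(n^{d-1}\log n+m\tau_d(n))$ and only $\mathcal O(n^3+m)$ space.

### 2.3 Euclidean halfspace depth

**Corollary 4** *For fixed $d\ge2$, the depths $hD$ of $m$ points w.r.t. any $n\ge2$ points in $\mathbb R^d$ can be computed in time $\mathcal O(n^d\log(2+m/n)+m\tau_{d+1}(n))$.*

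*Proof* Replace $x_i$ by $(x_i,1)$ and $z$ by $(z,1)$. A direction $(p,-c)$ is admissible in (2) if $p'z\ge c$, and its count is $\#\{i:p'x_i\ge c\}$. For $p\ne0$, this count is smallest at $c=p'z$. For $p=0$ it equals $n$. Thus (2) in $\mathbb R^{d+1}$ coincides with (1), and Theorem 3 applies. □

## 3 Faster queries after longer preprocessing

Blocks of higher dimension are fewer in number, but more expensive to preprocess. To balance these effects, we use the following result on halfspace emptiness (Matoušek 1992; Agarwal and Matoušek 1993).

**(F3)** Fix $e\ge4$ and $\varepsilon>0$, and let $N\le M\le N^{\lfloor e/2\rfloor}$. A set of at most $N$ points in $\mathbb R^e$ can be preprocessed in time $\mathcal O(M^{1+\varepsilon})$ so that one can decide in time $NM^{-1/\lfloor e/2\rfloor}\log^{\mathcal O(1)}N$ whether a given halfspace contains any of them.

As usual, degeneracies in (F3) are removed by symbolic perturbation. An open query halfspace is first shrunk by an infinitesimal that dominates the perturbation, which leaves the answer unchanged.

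**Theorem 5** *Fix $5\le r\le d$ and $\varepsilon>0$. Put $h=\lfloor(r-1)/2\rfloor$, and let $1\le s\le n^{(r-2)(h-1)}$. Any dataset of $n\ge2$ points in $\mathbb S^{d-1}$ can be preprocessed in time $\mathcal O(s\,n^{d-1+\varepsilon})$ so that the depth $ahD$ of any point is computed in time*

$$\mathcal O\big(n^{d-2}(s\,n^{r-2})^{-1/h}\log^{\mathcal O(1)}n\big).$$

*For the largest admissible $s$, the query time is $\mathcal O(n^{d-r}\log^{\mathcal O(1)}n)$.*

*Proof* Perform Steps 1 and 2, and take the $r$-blocks as groups. Each set $G_k$ has at most $N=2\bar n^{r-2}$ points in dimension $r-1$. Apply (F3) with $M=sN$, which satisfies $N\le M\le N^h$.

There are $\mathcal O(n^{d-r+1})$ sets $G_k$. With a sufficiently small $\varepsilon'$ in (F3), preprocessing takes time

$$\mathcal O\big(n^{d-r+1}(sN)^{1+\varepsilon'}\big)=\mathcal O(s\,n^{d-1+\varepsilon}).$$

For given $z$ and $k$, condition (4) is decided by $\mathcal O(n^{d-r})$ emptiness queries, each of cost $N(sN)^{-1/h}\log^{\mathcal O(1)}N$. Bisection over $k$ gives the depth. □

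**Corollary 6** *Fix integers $h\ge2$ and $d\ge2h+2$, and let $\varepsilon>0$. The depths of $m\ge n^3$ points can be computed in time*

$$\mathcal O\big(n^{d-1+\varepsilon}(m/n^3)^{h/(h+1)}+m\,n^{d-2h-2+\varepsilon}\big).$$

*For $m\ge n^{2h^2+1}$, this is $\mathcal O(n^{d-2h-2+\varepsilon})$ per point.*

*Proof* For $r=2h+2$, the query time in Theorem 5 is $\mathcal O(n^{d-4+\varepsilon}s^{-1/h})$. Choose $s=\min\{(m/n^3)^{h/(h+1)},\,n^{2h(h-1)}\}$. The two terms of the resulting bound agree at $m=n^{2h^2+1}$. □

**Summary**

Table 1 compares our bounds with (3).

**Table 1** Orders of the total time for $m$ query points, for fixed $d\ge5$. The last line requires $d\ge6$.

| Query points | `C2(M)` | This paper |
|---|---|---|
| $m\le n$ | $n^{d-1}\log n$ | $n^{d-1}$ |
| $m=n^2$ | $n^{d}\log n$ | $n^{d-1}\log n$ |
| $m=n^3$ | $n^{d+1}\log n$ | $n^{d-1}\log n$ |
| $m=n^9$ | $n^{d+7}\log n$ | $n^{d+3+\varepsilon}$ |

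The first line also follows from the arrangement method mentioned in Section 1. The new gains concern batches that are larger than the sample.

**Comparison with Dyckerhoff and Nagy (2025)**

Algorithm `C2(M)` projects the data along each of $\mathcal O(n^{d-2})$ subsets of $d-2$ observations, and locates every query point on the resulting circle. These circles correspond to our rows. The queries share the work of sorting the data, but each query still visits every circle. In our algorithm, one test covers up to $\bar n^2$ rows.

Their formula accounts for degeneracies through a Euclidean depth term for each subset. In our approach this role is played by the weights $w$, which are all found in one pass through the arrangement. This is why our time bounds need no general position assumption. The price is memory, since `C2(M)` needs only linear space.

Finally, they contrast $ahD$ with $hD$, for which the algorithms of Dyckerhoff and Mozharovskyi (2016) need time $\mathcal O(mn^{d-1}\log n)$. Corollary 4 shows that, once $m$ exceeds $n$, work can be shared between queries for $hD$ as well.

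## 4 Limits of the approach: Cone schemes

Theorem 5 reaches polylogarithmic query time only after preprocessing of order about $n^{d^2/2}$. One may ask whether a better decomposition could achieve this with storage $n^{\mathcal O(d)}$, or at least reduce the query exponent to a fixed fraction of $d$. For a broad class of decompositions, we show that both answers are negative.

Let $K_k$ be the closed convex cone generated by $\{p\ne0:\nu(p)<k\}$. This generating set is open, so the polar of $K_k$ is the depth region

$$R_k=\{0\}\cup\{z\ne0:\ ahD(z|X)\ge k\}.$$

When $R_k$ is full-dimensional, the extreme rays of $K_k$ are the outer normals of its facets. To confirm that $z\in R_k$, one must establish $p'z\le0$ on all these rays. If many of them lie in one cone with few generators, it suffices to check those generators.

A *cone scheme* for $(X,k)$ is a finite family of convex cones, each generated by at most $d$ arbitrary vectors. Its *size* is the number of cones. It has *cost* at most $T$ if for every $z\in R_k$ there are at most $T$ cones of the family such that

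- $p'z\le0$ on each of these cones, and
- their union contains every extreme ray of $K_k$.

Nothing is charged for constructing the cones or for finding those needed for $z$. The model is in the spirit of the partition graphs of Erickson (2000). Our block decompositions fit into it as follows.

**Proposition 7** *For $2\le r\le d$ and $1\le k\le n$, every pair $(X,k)$ has a cone scheme of cost $\mathcal O(n^{d-r})$ and size $\mathcal O(n^{d-r+(r-2)\lfloor(r-1)/2\rfloor})$.*

*Proof* Take the $r$-blocks as groups. By (4) and polarity, the sets $G_k$ together generate $K_k$. They therefore meet all its extreme rays.

Fix a non-empty $G_k$ and work in its linear span $E$. In $E$, the polar of the cone generated by $G_k$ is a cone over a polytope of dimension at most $r-1$ with $\mathcal O(n^{r-2})$ facets. By the upper bound theorem, it has a triangulation into $\mathcal O(n^{(r-2)\lfloor(r-1)/2\rfloor})$ simplicial cones (Clarkson 1988). Store the polars in $E$ of these cones. Each stored cone is simplicial and contains $G_k$.

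If $z\in R_k$, then its orthogonal projection onto $E$ lies in a cone of the triangulation. On the polar of that cone we have $p'z\le0$. Thus one stored cone per block suffices. □

The case $r=2$ corresponds to `C2(M)`, and $r=4$ to Theorem 3. The case $r=d$ has bounded cost and size $\mathcal O(n^{d^2/2})$.

**Theorem 8** *Let $\gamma=1/250$. For every sufficiently large fixed $d$ and all $n\ge n_0(d)$, each of the following statements holds for some dataset $X$ of at most $n$ points in $\mathbb S^{d-1}$, possibly with repetitions, and some $k$.*

*(i) Every cone scheme for $(X,k)$ of size at most $n^{d^2/50}$ has cost $\Omega(n/\log^dn)$.*

*(ii) Every cone scheme for $(X,k)$ of size at most $n^{d^{1+\gamma}}$ has cost at least $n^{d-d^{1-\gamma}}$.*

The proof is given in Appendix A. As in Erickson (2000), we square an equation to turn a hyperplane query into a halfspace query. The final counting step is of the kind used for semigroup range searching (Chazelle 1989).

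The difficulty specific to depth is that the extreme rays cannot be chosen freely. In part (ii), we need $n^{d-o(d)}$ of them to arise from only $n$ observations, and they must carry all pairwise products of several large integers. We achieve this by letting one coordinate per digit serve many multiplications at once. The unwanted cross terms can be removed cheaply, in a way reminiscent of the aggregation technique of Pan (1978).

Theorem 8 is not a lower bound for arbitrary algorithms, and it does not show that the exponent $d-4$ in Theorem 3 is exactly optimal. Within cone schemes, it determines the leading term of the query exponent for storage $n^{\mathcal O(d)}$, and the order of the storage exponent for polylogarithmic cost.

## Appendix A Proof of Theorem 8

A *system of order $q$* in $\mathbb R^{d-1}$ consists of

- a compact polyhedron $\Pi$, given by affine inequalities $\ell\le0$, and
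- $f\ge1$ families of $q$ hyperplanes each, such that no point of $\Pi$ lies on two hyperplanes of the same family.

Both $f$ and the number of inequalities are bounded in terms of $d$. A *solution* is a point of $\Pi$ that lies on a hyperplane of every family. We write $S$ for the set of solutions; in our systems it is finite and non-empty. A system in fewer variables is regarded as one in $\mathbb R^{d-1}$ by requiring the remaining coordinates to vanish.

Lemma 9 realizes a system by a dataset. Lemma 10 turns a cone scheme for that dataset into a family of subsets of $S$. We then construct one system for each part of the theorem.

**Lemma 9** *For every such system and every $\eta>0$, there are a dataset of $\mathcal O(q)$ points and an integer $k$ such that $K_k$ is the cone over $Q\times\{1\}$. Here $Q\supseteq S$ is a polytope whose vertices all lie within distance $\eta$ of $S$. The number of data points does not depend on $\eta$.*

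*Proof* Let $\delta>0$. For a non-constant affine function $\ell(y)=a'y+a_0$, let $x(\ell)$ be the unit vector in the direction $(a,a_0-\delta)$. This point is counted by $\nu((y,1))$ exactly when $\ell(y)\ge\delta$. The dataset consists of

- $x(\ell)$ and $x(-\ell)$ for each of the $fq$ hyperplanes $\{\ell=0\}$,
- $fq$ copies of $x(\ell)$ for each inequality $\ell\le0$ of $\Pi$, and
- $fq$ copies of $-e_d$.

Put $k=fq-f+1$. If $\nu(p)<k$, then no point of the last two kinds is counted. So $p$ is a positive multiple of some $(y,1)$ with $y\in\Pi_\delta$, where $\Pi_\delta$ is defined by the relaxed inequalities $\ell<\delta$. For $y\in\Pi_\delta$, the value $\nu((y,1))$ equals $fq$ minus the number of slabs $\{|\ell|<\delta\}$ containing $y$, with one slab for each hyperplane.

By compactness, for small $\delta$ no two slabs of the same family meet in $\Pi_\delta$. Hence $\nu((y,1))<k$ exactly on the set $S_\delta$ of points of $\Pi_\delta$ that lie in a slab of every family. The closure of $S_\delta$ is a finite union of polytopes and contains $S$. By compactness again, it lies within distance $\eta$ of $S$ for small $\delta$. Let $Q$ be its convex hull. □

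Call a finite set $\Phi$ of affine functions *admissible* if

- all its members take non-negative integer values on $S$, and
- each solution is the only zero in $S$ of some member.

Put $\Lambda=(\lceil\log_2\#S\rceil+1)^d$.

**Lemma 10** *Let $\Phi$ be admissible, and apply Lemma 9 with a sufficiently small $\eta$. Suppose that the resulting pair $(X,k)$ has a cone scheme of size $M$ and cost $T$. Then there is a family $\mathcal B$ of at most $M\Lambda\,\#S$ subsets of $S$ with the following property: for every $\phi\in\Phi$, the zero set of $\phi$ in $S$ is a union of at most $T\Lambda$ members of $\mathcal B$.*

*Proof* Put $\theta=1/(4d)$. Choose $\eta$ so that every $\phi\in\Phi$ changes by at most $\theta$ over distance $\eta$.

For $a\in S$, take a member of $\Phi$ whose only zero in $S$ is $a$. Its minimum over $Q$ is at most zero and is attained at a vertex $y_a$. At a solution within distance $\eta$ of $y_a$, this function is smaller than 1. That solution must therefore be $a$. Consequently,

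$$|\phi(y_a)-\phi(a)|\le\theta\qquad\text{for all }\phi\in\Phi.\tag{8}$$

Let $C$ be a cone of the scheme, with generators $c_1,\dots,c_d$ (repeated if necessary). Put $S_C=\{a\in S:(y_a,1)\in C\}$. For each $a\in S_C$, fix a representation

$$(y_a,1)=\sum_{i=1}^d\alpha_i(a)c_i,\qquad\alpha_i(a)\ge0.$$

Sort $S_C$ by each of $\alpha_1,\dots,\alpha_d$, and consider the dyadic intervals of positions in these $d$ lists. Put into $\mathcal B$ all non-empty intersections of $d$ dyadic intervals, one from each list. A point of $S_C$ belongs to at most $\Lambda$ of these intersections. Doing this for every $C$ gives $\#\mathcal B\le M\Lambda\,\#S$.

Now let $\phi\in\Phi$, and define $z$ by $-z'(y,1)=\phi(y)+\theta$. The right-hand side is non-negative at all vertices of $Q$, so $z\in R_k$. Let $C$ be one of the at most $T$ cones used for $z$. Then $\beta_i=-z'c_i\ge0$ for all $i$, and

$$\phi(y_a)+\theta=\sum_{i=1}^d\alpha_i(a)\beta_i\qquad\text{for }a\in S_C.$$

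If $\phi(a)=0$, then by (8) every summand is at most $2\theta$. Conversely, if every summand is at most $2\theta$, then $\phi(a)\le2d\theta<1$, so $\phi(a)=0$.

The zeros of $\phi$ in $S_C$ thus form an intersection of initial segments of the $d$ lists. Splitting each initial segment into dyadic intervals expresses this set as a union of at most $\Lambda$ members of $\mathcal B$. Finally, every $(y_a,1)$ spans an extreme ray of $K_k$. Hence the sets $S_C$ of the cones used for $z$ cover $S$. □

In both constructions below we take $q=\lfloor n/c_d\rfloor$, with a constant $c_d$ large enough that Lemma 9 uses at most $n$ points. We will have $\#S\le q^d$, and hence $\Lambda=\mathcal O(\log^dn)$.

### A.1 Proof of part (i)

We build the system one coordinate at a time, using two operations.

A *digit* is a coordinate $\xi\in[0,q-1]$ together with the family of hyperplanes $\xi=i$, for $i=0,\dots,q-1$.

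A *product* multiplies a digit $\xi$ by an affine function $F$ of the existing coordinates. Choose $\Gamma>0$ with $q|F|\le\Gamma/3$ on the polyhedron constructed so far. Add a coordinate $u$, the constraint $|u-\Gamma\xi|\le\Gamma/3$, and the family

$$u=i(\Gamma+F),\qquad i=0,\dots,q-1.$$

On the $i$-th hyperplane, points of the polyhedron satisfy $|u-\Gamma i|\le\Gamma/3$. So these hyperplanes are disjoint within the polyhedron, and for integer $\xi$ the new constraint holds exactly when $i=\xi$. Each solution thus extends uniquely. On the extended solutions, $\xi F$ equals the affine function $u-\Gamma\xi$.

Let $\kappa=\lfloor d/7\rfloor$. Introduce digits $s,\xi_0,\dots,\xi_{2\kappa-1}$, and put $t=\sum_bq^b\xi_b$. Form the products

$$\xi_0t,\dots,\xi_{2\kappa-1}t,\qquad s^2,\dots,s^{2\kappa-2},\qquad st,\dots,s^{\kappa-1}t.$$

This uses $7\kappa-3\le d-1$ coordinates in total. The solutions correspond bijectively to the integer pairs $(s,t)$ with $0\le s<q$ and $0\le t<q^{2\kappa}$.

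Since $t^2=\sum_bq^b\xi_bt$, the following functions agree on $S$ with affine functions:

- $(s-s_0)^2+(t-t_0)^2$, for every solution $(s_0,t_0)$;
- $(t-\pi(s))^2$, for every polynomial $\pi$ of degree less than $\kappa$ with coefficients in $\{0,\dots,q^\kappa-1\}$.

Together they form an admissible set $\Phi$. There are $q^{\kappa^2}$ polynomials $\pi$. Each gives exactly $q$ zeros in $S$, because $0\le\pi(s)<q^{2\kappa}$ for $0\le s<q$.

Consider a scheme of size at most $n^{d^2/50}$, and let $\mathcal B$ be given by Lemma 10. For large $d$ we have $\kappa^2>d^2/50+2\kappa+1$. Hence $\#\mathcal B<q^{\kappa^2}$ for large $n$.

A member of $\mathcal B$ with at least $\kappa$ elements lies on the graph of at most one polynomial $\pi$. So some graph contains no such member. Lemma 10, applied to this polynomial, gives $T\Lambda\kappa\ge q$, which proves (i). □

### A.2 Proof of part (ii)

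In this subsection, the constants in $\mathcal O(\cdot)$ are absolute. Put

$$\kappa=\lfloor d^{1/60}\rfloor,\qquad B=\lfloor(d-1)/\kappa\rfloor-1.$$

The construction above spends a new coordinate on every product with a digit. The next lemma avoids this.

**Lemma 11** *Let $d$ be large and $q\ge B$. There are a set $Y\subseteq\{0,\dots,q^B-1\}$ and a system of order $q$ with the following properties.*

*(a) Certain coordinates $t=(t_1,\dots,t_\kappa)$ map $S$ bijectively onto $Y^\kappa$.*

*(b) Every product $t_at_l$ agrees on $S$ with an affine function.*

*(c) $\#S\ge q^{d-\mathcal O(d^{0.92})}$.*

*Proof* Let $e=\lceil\log_2B\rceil$. We first choose subsets $I_0,\dots,I_\kappa$ of the $e$ binary positions such that

$$\#(I_j\setminus I_l)\ge e/8\qquad\text{for all }j\ne l.$$

For independent uniformly random subsets, $\#(I_j\setminus I_l)$ is binomial with parameters $e$ and $1/4$. By Hoeffding's inequality, a given pair fails with probability at most $\exp(-e/32)\le B^{-1/23}$. Since $\kappa(\kappa+1)B^{-1/23}<1$ for large $d$, suitable subsets exist.

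For $b\in\{0,\dots,B-1\}$, let $b[l]$ be the integer obtained from $b$ by setting all bits outside $I_l$ to zero. For each ordered pair $j\ne l$, partition the indices $b$ into *classes* of indices that agree outside $I_j\setminus I_l$. There are at most $2^{7e/8}\le2B^{7/8}$ classes for each pair. In total there are at most

$$E=2\kappa(\kappa+1)B^{7/8}$$

classes.

The *signature* of an integer $\sum_{b<B}q^b\xi_b$, written in base $q$, is the list of the sums $\sum_{b\in F}\xi_b$ over all classes $F$. There are at most $(Bq)^E\le q^{2E}$ signatures. Let $(\sigma_F)_F$ be the most frequent one, and let $Y$ be the set of integers that have it. Then $\#Y\ge q^{B-2E}$.

For $j\ne l$, neither $b[l]$ nor $b-b[j]$ depends on the bits in $I_j\setminus I_l$. The numbers

$$\lambda_l=\sum_bq^{b[l]}\xi_b,\qquad\lambda_{l,j}=\sum_bq^{b[l]+b-b[j]}\xi_b\quad(j\ne l)$$

are therefore determined by the signature. From now on, these symbols denote their constant values on $Y$.

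We now define the system. Put $t_0=1$ and $\Gamma=3B(\kappa+1)q^{2B}$. The coordinates are

$$t_a\in[0,q^B],\qquad u_{a,b}\in[0,q\Gamma]\qquad(1\le a\le\kappa,\ 0\le b<B).$$

Their number is $\kappa(B+1)\le d-1$. For each pair $(a,b)$, take the family of hyperplanes

$$u_{a,b}=i\Big(\Gamma+\sum_{j=0}^\kappa q^{b-b[j]}t_j\Big),\qquad i=0,\dots,q-1.\tag{9}$$

Within the given ranges, the $i$-th hyperplane satisfies

$$0\le u_{a,b}-\Gamma i\le\Gamma/(3B).\tag{10}$$

The hyperplanes of one family are thus disjoint there. For $0\le l\le\kappa$, define the affine functions

$$W_{a,l}=\sum_bq^{b[l]}u_{a,b}-\Gamma\lambda_l-\sum_{j\ne l}\lambda_{l,j}t_j.$$

We complete the definition of $\Pi$ by requiring, for every $a$ and every class $F$,

$$\Big|\sum_{b\in F}u_{a,b}-\Gamma\sigma_F\Big|\le\frac\Gamma3,\qquad W_{a,0}=t_a.\tag{11}$$

Consider a solution, and let $\xi_{a,b}$ be the index of the hyperplane (9) on which it lies. By (10) and (11), the integers $\sum_{b\in F}\xi_{a,b}$ and $\sigma_F$ differ by at most $2/3$. They are therefore equal, so $\sum_bq^b\xi_{a,b}\in Y$.

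Substitute (9) into $W_{a,l}$. The term with $\Gamma$ and all terms with $j\ne l$ cancel, leaving

$$W_{a,l}=t_l\sum_bq^b\xi_{a,b}.\tag{12}$$

For $l=0$, (11) and (12) give $t_a=\sum_bq^b\xi_{a,b}$. Hence $t\in Y^\kappa$, the vector $t$ determines the solution, and $W_{a,l}=t_at_l$.

Conversely, given $t\in Y^\kappa$, define $u_{a,b}$ by (9), with $i$ equal to the $b$-th digit of $t_a$. Then (10) and (12) hold, and they imply all constraints of $\Pi$. This proves (a) and (b).

Finally, $\kappa B\ge d-1-2\kappa$ and $\kappa E=\mathcal O(\kappa^3B^{7/8})=\mathcal O(d^{0.92})$. Since $\#S\ge q^{\kappa B-2\kappa E}$, this gives (c). □

We can now finish the proof. Put $\rho=\lceil\kappa^{3/4}\rceil$ and $H=q^{B\rho}$, and identify $S$ with $Y^\kappa$. By Lemma 11, the following functions form an admissible set $\Phi$:

- $\|t-t^*\|^2$, for $t^*\in S$;
- $(\zeta't-c)^2$, for $\zeta\in\{1,\dots,H\}^\kappa$ and integers $0\le c<\kappa Hq^B$.

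Consider a scheme of size at most $n^{d^{1+\gamma}}$ and cost $T$, and let $\mathcal B$ be given by Lemma 10. For large $d$ we have $B\rho^2\ge d^{1+1/120}/2$. So for large $d$ and then large $n$,

$$\#\mathcal B\le n^{d^{1+\gamma}}\Lambda q^d<q^{B\rho^2}=H^\rho.\tag{13}$$

An affine space of dimension $j$ projects injectively onto some $j$ coordinates. It therefore contains at most $U^j$ points of a grid with $U$ values per coordinate. We use this observation twice.

First, call a member of $\mathcal B$ *large* if it has more than $H=(q^B)^\rho$ elements. The affine hull of a large member has dimension greater than $\rho$.

Second, the vectors $\zeta$ for which $\zeta't$ is constant on a given large member form a subspace of dimension less than $\kappa-\rho$. They make up at most a fraction $H^{-\rho}$ of $\{1,\dots,H\}^\kappa$. By (13), there is a $\zeta$ in this grid for which $\zeta't$ is constant on no large member.

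For this $\zeta$, some value $c$ is taken by $\zeta't$ on at least $\#S/(\kappa Hq^B)$ solutions. By Lemma 10, the set of these solutions is a union of at most $T\Lambda$ members of $\mathcal B$, and none of those members is large. Hence

$$T\ge\frac{\#S}{\Lambda\kappa\,q^BH^2}.$$

We have $q^BH^2=q^{B(2\rho+1)}$ with $B(2\rho+1)=\mathcal O(d^{1-1/240})$. Together with Lemma 11(c), this gives

$$T\ge q^{\,d-\mathcal O(d^{1-1/240})}$$

for large $n$. Since $q=\lfloor n/c_d\rfloor$ and $\gamma<1/240$, we obtain $T\ge n^{d-d^{1-\gamma}}$ for all sufficiently large $d$ and all $n\ge n_0(d)$. □
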